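# Relatively Consistent Validation of Spatial Predictors from Training Data Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Environmental maps are usually fit to all available observations, so their accuracy has to be judged from the training data. As sites become dense, the error of a sensible method vanishes, and a useful estimate of that error must have vanishing *relative* error. We show that cross-validation cannot deliver this for every dense sequence of sites, however its folds and nonnegative weights are adapted to the sites. We then determine exactly when some estimator can. For locally self-similar random fields and stable local predictors, such an estimator exists if and only if the distribution of test sites is not *lacunary*: no set carrying nearly all of its mass may skip arbitrarily long ranges of small distances. Regions and curves qualify, while fixed finite sets do not. Our estimator reruns the predictor on shrunken copies of the observed field. It needs no held-out data, parametric covariance model or known noise level, and the sites need only be dense. It can choose between methods whose risks differ by only a constant factor.

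## 1 INTRODUCTION

Maps of air pollution, soil carbon and forest biomass are built by interpolating measurements from a network of sites. The analyst rarely controls the network, which may be gridded in one place, clustered in another and nearly empty in a third. Measurements are expensive, so all of them usually go into the map. Users still need to know how large its error is, and whether another method would have done better.

Burt et al. (2025) proposed a criterion for spatial validation: an estimate of test risk should become accurate along *every* sequence of sites that fills the domain. They met this criterion for a fixed predictor with separate validation data. They left open the analysis of cross-validation, and the choice between trained methods whose errors vanish at the same rate. For such methods, the error of the estimate must be small compared with a risk that itself tends to zero. We therefore ask whether this risk can be estimated to within a factor $1+o(1)$, from the training data alone, for every dense sequence of sites.

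The usual tool is cross-validation, and the right way to run it is disputed. Some authors argue for spatially blocked folds (Roberts et al., 2017; Ploton et al., 2020), and others against them (Wadoux et al., 2021). Newer schemes match nearest neighbor distances (Milà et al., 2022) or reweight held-out errors toward the test sites (Brenning and Suesse, 2026). These schemes need the sample to contain held-out tasks that resemble the real one. A dense sample need not contain any.

A second approach is to fit a covariance model. Kriging variances are asymptotically correct when the model has the right high-frequency behavior (Stein, 1999), and that behavior can be estimated in parametric Gaussian families (Loh, 2015; Loh et al., 2021). This theory concerns linear predictors and specified families of covariances.

We first describe our fields and methods (Section 2) and define relative consistency (Section 3). We prove that all cross-validation schemes fail it (Section 4). We then construct a new estimator and bound its error (Section 5.1). Our main result, Theorem 3, is a dichotomy (Section 5.2). If the test measure is not lacunary, our estimator succeeds for every dense sequence of sites. If it is lacunary, no estimator does. Section 6 treats finite test sets, the realized error of a map, and model selection. Appendix A discusses further related work, and Appendix B contains the proofs.

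## 2 RISK OF A TRAINED METHOD

Let $D=[0,1]^d$, and let $B(x,r)$ denote a closed Euclidean ball. The sites $S_1,S_2,\ldots\in D$ are deterministic. They form an *infill sequence* if the fill distance $\zeta_N=\sup_{x\in D}\min_{i\le N}|x-S_i|$ tends to zero. We observe
$$Y_i=Z(S_i)+\tau\varepsilon_i,\qquad 1\le i\le N.$$
Here $Z$ is a continuous random field on $\mathbb R^d$. The $\varepsilon_i$ are i.i.d. standard normal and independent of $Z$, and $\tau\ge0$ is unknown.

A *method* returns a prediction $A_N(s;y)$ at a location $s$ from responses $y\in\mathbb R^N$. It is measurable and may depend on the sites in any way. Given a known probability measure $Q$ of test sites on $D$, its realized error and its risk are
$$\mathrm{ISE}_N=\int\big(A_N(s;Y)-Z(s)\big)^2\,Q(ds),\qquad R_N=\mathbb E\,\mathrm{ISE}_N .$$
Under squared loss, the test risk of the fitted predictor in the sense of Burt et al. (2025) is $\mathrm{ISE}_N+\tau^2$. Our main target is $R_N$, and we return to $\mathrm{ISE}_N$ in Section 6.

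For a deterministic function $f$, write $f(S)=(f(S_i))_{i\le N}$ and
$$r_s(f,\tau)=\Big(\mathbb E\big[A_N(s;f(S)+\tau\varepsilon)-f(s)\big]^2\Big)^{1/2}.$$
This quantity can be computed by running the method on simulated data.

### 2.1 The Field

Fix an integer $k\ge0$, and let $\mathcal P_k$ be the polynomials of degree at most $k$. For a bounded function $g$ on $\mathbb B=B(0,1)$, put $\|g\|=\inf_{q\in\mathcal P_k}\sup_{\mathbb B}|g-q|$. Let $\mathcal C=C(\mathbb B)/\mathcal P_k$ with this norm. Given an amplitude function $a$, define the *patch* $Z_{x,r}\in\mathcal C$ by $Z_{x,r}(u)=Z(x+ru)/a(r)$.

**Assumption 1 (Locally Self-Similar Field).** There is a continuous increasing function $a$, with $a(0)=0$, that is regularly varying at zero with index $H\in(0,k+1)$. There are also probability measures $\mu_x$, $x\in D$, with full support in $\mathcal C$, such that the following hold.

- **(F1)** $\limsup_{r\to0}\sup_{x\in D}\mathbb E\|Z_{x,r}\|^6<\infty$.
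- **(F2)** If $x_n\to x$ in $D$ and $r_n\to0$, then $Z_{x_n,r_n}$ converges in law to $\mu_x$.
- **(F3)** If also $x_n'\to x'$ in $D$, $r_n'\to0$ and $|x_n-x_n'|/\max(r_n,r_n')\to\infty$, then $(Z_{x_n,r_n},Z_{x_n',r_n'})$ converges in law to $\mu_x\otimes\mu_{x'}$.

In words, the field has a nondegenerate limit under magnification, and well-separated small patches are nearly independent. The assumption requires neither stationarity nor Gaussianity. None of $a$, $H$ and $\mu_x$ is known to the analyst.

**Proposition 1 (Standard Fields Are Locally Self-Similar).** *Let $a$ be as in Assumption 1, and let $\vartheta$ be continuous and positive on the unit sphere. Let $X$ be a centered stationary Gaussian field with spectral density*
$$\Psi(\omega)\sim\vartheta(\omega/|\omega|)\,|\omega|^{-d}a(1/|\omega|)^2\quad\text{as }|\omega|\to\infty .$$
*Then $z_0+X$ satisfies Assumption 1 for every $z_0\in C^{k+1}$. If $k=0$, so does $z_0+\sigma\cdot(X\circ\Phi)$, for every positive $\sigma\in C^1$ and every $C^1$ diffeomorphism $\Phi$ of $\mathbb R^d$.*

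This covers all Matérn fields of smoothness less than $k+1$.

### 2.2 The Method

**Assumption 2 (Regular Method).** There are a constant $B_0\ge1$ and a known measurable *reach* $\rho_N:D\to[0,\infty)$, with $\sup_s\rho_N(s)\to0$, such that the following hold for all large $N$.

- **(M1) Equivariance.** $A_N(s;cy+q(S))=cA_N(s;y)+q(s)$ for all $c\ge0$ and $q\in\mathcal P_k$.
- **(M2) Local stability.** $|A_N(s;y)-A_N(s;y')|\le B_0\max\{|y_i-y_i'|:|S_i-s|\le\rho_N(s)\}$, where an empty maximum is zero.
- **(M3) The reach is not overstated.** Call $s$ *sharp* if, for every noise level $\tau'\ge0$, some 1-Lipschitz $f$ has $r_s(f,\tau')\ge\rho_N(s)/B_0$. There is a Borel set $D_N^\sharp$ of sharp points with
$$Q(\rho_N>t)\le B_0\,Q\big(D_N^\sharp\cap\{\rho_N>t/2\}\big)\quad\text{for all }t>0 .$$

A local linear method satisfies (M1) and (M2) when it reproduces $\mathcal P_k$ and its weights have bounded absolute sum. Condition (M3) holds for every $Q$ if all points are sharp. This is the case for the mean of a fixed number of nearest neighbors, as $f(x)=|x-s|$ shows. In particular, the one-nearest-neighbor predictor (1NN) is always regular with $k=0$.

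**Proposition 2 (Standard Methods Are Regular).** *Let $Q$ have a density on $D$ that is bounded above and away from zero. Let $\rho_N(s)$ be the distance from $s$ to its $K$th nearest site. For every infill sequence, the following methods are regular with $k=0$.*

*(a) The mean, the median or a symmetrically trimmed mean of the $K=K_N$ nearest responses, provided $\sup_s\rho_N(s)\to0$.*

*(b) Ordinary kriging from the $K$ nearest sites, when $K$ is fixed, the sites are distinct, and the working variogram $\gamma(|h|)$ has $\gamma$ continuously differentiable near zero with $\gamma(0)=0<\gamma'(0)$.*

Part (b) includes the linear, exponential and spherical variograms. The working variogram need not be the true one.

## 3 ACCURACY SHOULD BE RELATIVE

If a method learns the field, then $R_N\to0$. The estimate "zero" then has vanishing absolute error, although it can neither give an error bar nor rank two methods. We therefore use a relative version of the criterion of Burt et al. (2025).

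**Definition 1 (Relative Consistency).** An estimator $\hat R_N$ is computed from the sites, the responses, $Q$ and the method, possibly with external randomness. It is *relatively consistent* on a given problem if $\hat R_N/R_N\to1$ in probability.

We seek one estimator that is relatively consistent for every infill sequence, every noise level, and every field and method satisfying Assumptions 1 and 2.

## 4 CROSS-VALIDATION IS NOT RELATIVELY CONSISTENT

Consider linear interpolation of Brownian motion on a grid with spacing $h$. The risk is $h/6$, while the leave-one-out error at an interior site has mean square $h/2$. One might hope to repair such a discrepancy with better folds or weights. We show that this is impossible.

By a *cross-validation estimator* we mean any sum
$$\sum_{i,I}c_{i,I}\,\big(Y_i-\hat Y_{i\mid I}\big)^2,$$
where $\hat Y_{i\mid I}$ is the prediction at $S_i$ from a nonempty index set $I$ that excludes $i$. The weights $c_{i,I}\ge0$ may depend on the sites, on $Q$ and on external randomness, but not on the responses. They need not sum to one. This form includes random, blocked, buffered, distance-matched and importance-weighted schemes.

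The *farthest-point sequence* places each new site as far as possible from the earlier ones.

**Theorem 1 (Failure of Cross-Validation).** *Take the farthest-point sequence, uniform $Q$, the 1NN predictor and $\tau=0$. No cross-validation estimator is relatively consistent for both of the Matérn fields with smoothness $1/4$ and $3/4$.*

In this design, every test point is at least as close to the sample as any two sites are to each other. The correction for this mismatch depends on the smoothness, so it cannot be built into the weights. Some link between scales, such as Assumption 1, is in fact needed by any estimator.

**Proposition 3 (An Assumption Across Scales Is Needed).** *In the setting of Theorem 1, fix $\epsilon>0$. No estimator is relatively consistent for all stationary Gaussian fields whose spectral density is within a factor $1\pm\epsilon$ of that of the covariance $e^{-|h|}$.*

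## 5 A RELATIVELY CONSISTENT ESTIMATOR

The data may contain no copy of the prediction task at its true size. At a size $T$ much larger than the fill distance, however, the field is essentially known everywhere. We can therefore shrink a patch of size $T$, treat it as the truth near a test point, and run the method on it at the actual sites. By self-similarity, only the amplitude of this synthetic truth is wrong. We correct the amplitude using a statistic that is observable at both sizes.

### 5.1 The Estimator and Its Error

**Step 1: Shrunken Copies.** Let $m=\lfloor(3\zeta_N)^{-1/2}\rfloor$. Cut $D$ into $m^d$ equal cubic blocks, and cut each block into $m^d$ equal cubes. Each small cube has a site in its interior; pick one. In each block, fit a polynomial in $\mathcal P_k$ to the picked responses by least squares. Call the resulting piecewise polynomial $\tilde Z$. Let $\hat\tau$ be the root mean square residual if this exceeds $1/\log(1/\zeta_N)$, and zero otherwise.

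Put $T=\zeta_N^{1/(8k+8)}$ and $\eta=\sqrt T$. With $V$ uniform on $D$, let $U_x=(1-3\eta)x+\eta(\mathbf 1+V)$. This is a random point near $x$ that stays away from the boundary. Define
$$Z^*_{x,t}(z)=\tilde Z\big(U_x+T(z-x)/t\big),\qquad z\in B(x,t).$$

**Step 2: Amplitude.** Let $p=1+\dim\mathcal P_k$. Given $n$ and $\Gamma$, call $x\in D$ *rich at scale $t$* if $B(x,t)$ contains $p$ groups of $n$ sites each, with sites from different groups at least $t/\Gamma$ apart. For such $x$, take the first such grouping in a fixed order. Choose a unit vector $c\in\mathbb R^p$ so that the contrast
$$G_{x,t}(y)=\sum_{j=1}^p c_j\cdot(\text{mean of }y\text{ over group }j)$$
vanishes at $y=q(S)$ for all $q\in\mathcal P_k$. For $k=0$, this is a scaled difference of two local averages.

**Definition 2 (Calibration).** A *calibration* consists of a finite atomless measure $\lambda$ on $D$, positive constants $\alpha,\Gamma,t_{\max}$, integers $n_N^*\ge1$ and positive scales $t_N^*\to0$. We require that, for large $N$ and every $t\in[t_N^*,t_{\max}]$, the points rich at scale $t$ with $n=n_N^*$ have $\lambda$-measure at least $\alpha$.

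Let $\pi_t$ be $\lambda$ restricted to these points and normalized. Set
$$\hat\kappa_t^2=\frac{\big(\int G_{x,t}(Y)^2\,\pi_t(dx)-\hat\tau^2/n_N^*\big)_+}{\int\mathbb E_V\,G_{x,t}\big(Z^*_{x,t}(S)\big)^2\,\pi_t(dx)} .$$

**Step 3: Rerun the Method.** Let $t(s)$ be the smallest integer power of 2 that is at least $\max(\rho_N(s),t_N^*)$. The *zoom estimator* is
$$\hat R_N=\int\mathbb E_V\,r_s\big(\hat\kappa_{t(s)}Z^*_{s,t(s)},\,\hat\tau\big)^2\,Q(ds).$$
If a step is undefined, as may happen for small $N$, set $\hat R_N=0$.

**Theorem 2 (Error of the Zoom Estimator).** *Take an infill sequence, Assumption 1, (M1), (M2) and any calibration. The test measure may depend on $N$. Let*
$$W_N=\int a(t(s))^2\,Q(ds)+\tau^2/n_N^* .$$
*Then $\big|\hat R_N^{1/2}-R_N^{1/2}\big|=o_P\big((R_N+W_N)^{1/2}\big)$.*

The theorem gives a precise role to distance matching. The sample should contain many contrasts at the *order of magnitude* of the prediction distances. Their exact lengths, directions and arrangement do not matter, because Step 3 supplies the geometry.

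### 5.2 Exactly When Relative Consistency Is Possible

It remains to ask whether every infill sequence has a calibration with $W_N=O(R_N)$. The answer depends on the geometry of $Q$.

**Definition 3 (Lacunary Test Measure).** The measure $Q$ is *lacunary* if, for every $\epsilon\in(0,1)$ and $C>1$, there are arbitrarily small $t>0$ with the following property: some Borel set $E$ with $Q(E)\ge1-\epsilon$ contains no two points at a distance in $[t,Ct]$.

Purely atomic measures are lacunary, since $E$ can be taken finite. In contrast, suppose $Q(B(x,r))\asymp r^\beta$ on the support of $Q$, for some $\beta>0$ and all $r\le1$. When $C\ge2$, a subset of the support that avoids the distances $[t,Ct]$ splits into $O((Ct)^{-\beta})$ clusters, each of mass $O(t^\beta)$. Its mass is thus $O(C^{-\beta})$, and $Q$ is not lacunary. This covers the uniform measure on $D$ and arc length on a smooth curve.

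**Theorem 3 (Characterization).** *Let $Q$ be any Borel probability measure on $D$.*

*(a) Suppose $Q$ is not lacunary. Then a calibration can be computed from $Q$, $k$, the sites and the reach so that*
$$\hat R_N/R_N\to1\quad\text{in probability}$$
*for every infill sequence, every $\tau\ge0$, every field satisfying Assumption 1 and every method satisfying Assumption 2.*

*(b) Suppose $Q$ is lacunary. Then there is an infill sequence on which no estimator is relatively consistent for all fields satisfying Assumption 1. This holds even for the 1NN predictor, $\tau=0$, and stationary isotropic Gaussian fields with $k=0$ and $H=1/2$.*

In (a), $\lambda$ is the atomless part of $Q$, and the constants $\alpha,\Gamma,t_{\max}$ depend only on $Q$ and $k$. The scale $t_N^*$ is $\Gamma$ times an upper quantile of the reach. The integer $n_N^*$ is a lower quantile of the number of sites within reach.

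The idea is that an accurate method forces the design to be informative. If the risk is small, then most test points have many sites nearby, so the sites inherit the distances present in $Q$. A non-lacunary $Q$ supplies contrasts at every scale that matters. For a lacunary $Q$, the sites can be placed so that the risk depends on a scale the data never see.

## 6 CONSEQUENCES

**Finite Test Sets.** A fixed finite test set is lacunary. However, grids that refine with the sample behave like regions, and point prediction is tractable when the design is well spread.

**Corollary 1 (Grids and Points).** *Take an infill sequence and Assumptions 1 and 2. In each of the following cases, a calibration computed from the sites, the test measure and the reach makes the zoom estimator relatively consistent.*

*(a) $Q=Q_N$ is uniform on the centers of a partition of $D$ into at least $2N$ equal cubes.*

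*(b) $Q$ is a point mass at $s$ and, for some $c>0$, the first $N$ sites are at least $c\zeta_N$ apart and $\rho_N(s)\ge c\zeta_N$.*

**The Realized Error.** Expected and realized errors are different targets (Bates et al., 2024). They agree here when the error is spread over many neighborhoods. Let $v(s)=\mathbb E(A_N(s;Y)-Z(s))^2+a(\rho_N(s))^2$, and let $\nu_N$ be the probability measure proportional to $v\,dQ$.

**Corollary 2 (Accuracy of the Map Itself).** *In the setting of Theorem 3(a), suppose that the method is linear or that $\tau=0$. Suppose also that, for every $L$,*
$$\nu_N\otimes\nu_N\big\{|s-s'|\le L\max(\rho_N(s),\rho_N(s'))\big\}\to0 .$$
*Then $\hat R_N/\mathrm{ISE}_N\to1$ in probability.*

The displayed condition holds, for instance, when $Q$ is atomless and $\sup_s v(s)=O(R_N)$.

**Model Selection.** The next result addresses the selection question of Burt et al. (2025) within our model. No data are held out, and the risks may differ by only a constant factor.

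**Corollary 3 (Selection).** *In the setting of Theorem 3(a), take finitely many regular methods with risks $R_N^{(j)}$. If $\hat\jmath$ minimizes the zoom estimates, then $R_N^{(\hat\jmath)}/\min_jR_N^{(j)}\to1$ in probability.*

## 7 DISCUSSION

Under our assumptions, the risk of a map can be recovered from its training data on any dense design, although no choice of folds recovers it. The only obstruction is a geometric property of the test measure.

**Rates.** Our results are asymptotic. We prove no rates and report no experiments. The values of $m$, $T$ and $\eta$ were chosen to keep the proofs short.

**Methods.** Assumption 2 allows nonlinear methods. It does not in general cover tree ensembles with response-dependent splits, global kriging, or methods that rely on covariates.

**Fields.** Our assumptions neither contain nor are contained in those of Burt et al. (2025), who condition on the field and require a Lipschitz average loss. We require a common index $H$ across the domain, Gaussian measurement noise, and sites chosen independently of the field. Preferential sampling remains open.

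# Appendix

## A EXTENDED RELATED WORK

**Estimating Map Error.** Pronzato and Rendas (2025) have the closest goal to ours. They observe that leave-one-out errors are pessimistic on well-spread designs. They correct these errors for linear predictors, using weights derived from a working Gaussian process. Rivera (2026) uses cross-validation to estimate prediction variances under misspecified smoothness. Young (2026) compares fold geometries for a field that is constant on independent blocks. Putter and Young (2001) study kriging with estimated covariances, and Bevilacqua and Araya (2026) study fixed-domain optimality beyond Gaussian fields. We know of no earlier relative consistency guarantee for nonlinear methods on all infill sequences, and of no counterpart to Theorem 3.

**Borrowed Ideas.** The limits $\mu_x$ are the tangent fields of Falconer (2002), taken modulo polynomials as in Shen et al. (2022). Our contrasts are higher-order quadratic variations, as in Loh (2015). Resampling patches is the idea of the spatial block bootstrap (Lahiri and Zhu, 2006), and estimating a rescaling factor recalls Bertail et al. (1999). Remote sensing uses scale invariance to validate at a coarser resolution (Wald et al., 1997). Mariethoz et al. (2011) use it to synthesize fine detail from an image itself.

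## B PROOFS OF CLAIMS

Unless otherwise specified, $c$ and $C$ are positive constants that may change between occurrences and do not depend on $N$.

### B.1 Proof of Proposition 1

Let $\Pi$ interpolate into $\mathcal P_k$ at a unisolvent set in $\mathbb B$. Identify $\mathcal C$ with $\ker\Pi$, on which the supremum norm is equivalent to $\|\cdot\|$. Put
$$e_u(\omega)=\big((I-\Pi)e^{i\omega\cdot}\big)(u),\qquad \Psi_r(\omega)=\frac{\Psi(\omega/r)}{r^da(r)^2}.$$
The patch $X_{x,r}$ has covariance $\int e_u\bar e_v\Psi_r$.

Fix $0<H'<\min(H,1)$, and let $e_*(\omega)=\min(|\omega|^{2k+2},|\omega|^{2H'})$. Taylor's theorem for $|\omega|\le1$ and a direct bound for $|\omega|>1$ give
$$|e_u|^2\le Ce_*,\qquad |e_u-e_v|^2\le C|u-v|^{2H'}e_* .$$
As $r\to0$, $\Psi_r$ tends pointwise to $\Psi_0=\vartheta(\omega/|\omega|)|\omega|^{-d-2H}$. For a large constant $C_1$, Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) dominate $e_*\Psi_r$ by an integrable function on $|\omega|\ge C_1r$. The remaining ball contributes $O(r^{2k+2}/a(r)^2)\to0$. Hence $e_*\Psi_r\to e_*\Psi_0$ in $L^1$.

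The covariances therefore converge, and Kolmogorov's criterion gives tightness and (F1). For $\varphi\in C_c^\infty$ we have $\int|\hat\varphi|^2/\Psi_0<\infty$, so the Cameron–Martin space of the limit contains $(I-\Pi)\varphi$. These functions are dense in $\mathcal C$. The support of a centered Gaussian measure is the closure of its Cameron–Martin space (Bogachev, 1998), so the limit has full support. This proves (F2).

For (F3), take $r'\le r$ and put $\varrho=r'/r$. Let $f_r=e_u\Psi_r^{1/2}$ and $f'_{r'}=e_v\Psi_{r'}^{1/2}$. Both converge in $L^2$. The cross-covariance of the two patches is
$$\int e^{i\omega\cdot(x-x')/r}f_r(\omega)\,\overline{\varrho^{d/2}f'_{r'}(\varrho\omega)}\,d\omega .$$
Pass to a subsequence on which $\varrho$ converges. If the limit is positive, the integral tends to zero by the Riemann–Lebesgue lemma. If the limit is zero, it tends to zero by Cauchy–Schwarz, because the $L^2$ mass of the last factor escapes to infinity. Joint Gaussianity gives (F3).

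Adding $z_0$ changes a patch by $O(r^{k+1}/a(r))\to0$. Now let $k=0$, and fix a large $M$. The patch of $X\circ\Phi$ at $(x_n,r_n)$ is $a(Mr_n)/a(r_n)$ times $X_{\Phi(x_n),Mr_n}$, composed with a map that converges uniformly to $u\mapsto D\Phi(x)u/M$. This transfers (F1) and (F2). It also transfers (F3), since $\Phi$ is bi-Lipschitz on $D$. Composition with the injective limit map is onto $C(\mathbb B)$, so full support is preserved. Finally, multiplying the field by $\sigma$ multiplies the patch by $\sigma(x_n)$, up to an error that is $O(r_n/a(r_n))\to0$ in $L^6$. ∎

### B.2 Proof of Proposition 2

Conditions (M1) and (M2) are immediate in case (a). In case (b), they follow once we bound the kriging weights.

**Kriging Weights.** Let $x_1,\ldots,x_K$ be distinct, and put $F(x)=\sum_jw_j\gamma(|x-x_j|)$. We claim that, if the points have sufficiently small diameter,
$$\max_j|w_j|\le C\Big(\Big|\sum_jw_j\Big|+\mathrm{Lip}\big(F|_{\{x_j\}}\big)\Big).\tag{1}$$
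The kriging equations say that $\sum_jw_j=1$ and that $F(x_i)-\gamma(|x_i-s|)$ is constant in $i$. Thus (1) shows that they have a unique solution, and that it is bounded.

Suppose (1) fails. Then there are configurations with diameter tending to zero, with $\max_j|w_j|=1$, and with both terms on the right of (1) tending to zero. Pass to a subsequence on which the weights, the directions between points, and all ratios of pairwise distances converge, the ratios in $[0,\infty]$.

For a pairwise distance $\delta$, group the points into *clusters*, within which distances are $O(\delta)$. Divide these into *subclusters*, within which distances are $o(\delta)$. For the smallest $\delta$, subclusters are singletons, so one of them has nonzero limiting weight. Choose $\delta$ of the largest order for which some subcluster has nonzero limiting total weight. Each cluster is either the whole set or a subcluster at the next order. Hence each cluster has limiting total weight zero.

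Let $I$ be a cluster containing such a subcluster. Fix $i_0\in I$, and put $u_i=\lim(x_i-x_{i_0})/\delta$ for $i\in I$. By assumption, $(F(x_i)-F(x_{i_0}))/\delta\to0$. A point $x_j$ in another cluster contributes $\gamma'(0)\,w_j\,e\cdot u_i$ to this limit, where the direction $e$ depends only on that cluster. These contributions cancel within each cluster.

It follows that, for the limiting weights, $\sum_{j\in I}w_j|u_i-u_j|$ is constant in $i\in I$. Hence $\sum_{i,j\in I}w_iw_j|u_i-u_j|=0$. Euclidean distance is strictly conditionally negative definite (Schoenberg, 1937). So the total weight at each distinct point $u_i$ is zero. These points correspond to the subclusters of $I$, which is a contradiction.

**Condition (M3).** Let $\iota=1/2$ in case (a) and $\iota=1/K$ in case (b). Define $c_*$ by $(6c_*)^d=\iota/2$. Call $s$ *good* if $B(s,c_*\rho_N(s))$ contains fewer than $\iota K$ sites.

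Good points are sharp. To see this, let $b=c_*\rho_N(s)$ and $f(x)=\min(|x-s|,b)$. In case (b), the bias is $b$. In case (a), more than half of the $K$ values of $f$ equal $b$. Lower the values until $\lfloor K/2\rfloor$ equal $b$, another $\lfloor K/2\rfloor$ equal zero, and any remaining value equals $b/2$. By the symmetry $y\mapsto b-y$, the expected prediction is then $b/2$. The statistic is monotone, so the original bias is at least $b/2$.

Now fix $s_0$ with $\rho_0=\rho_N(s_0)>0$. The function $\rho_N$ is 1-Lipschitz, so $\rho_N(s)\in[\rho_0/2,3\rho_0/2]$ for $s\in B(s_0,\rho_0/2)\cap D$. For these $s$, the ball $B(s,c_*\rho_N(s))$ lies in the interior of $B(s_0,\rho_0)$, which contains fewer than $K$ sites. Averaged over these $s$, its number of sites is at most $K(6c_*)^d$. So at least half of them, by volume, are good. Therefore
$$1\le C\int_D\mathbf 1\{s\text{ good},\ |s-s_0|\le\rho_N(s),\ \rho_N(s)\ge\rho_0/2\}\,\rho_N(s)^{-d}\,ds .$$
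Integrating over $\{s_0:\rho_N(s_0)>t\}$ and applying Fubini's theorem gives (M3). ∎

### B.3 Proof of Theorem 1

Let $h=\zeta_N$, and let $\delta(s)\le h$ be the distance from $s$ to the nearest site. The first $N$ sites are at least $h$ apart, so $h\to0$. Since $N\ge ch^{-d}$, disjoint shells around the sites give
$$Q(h/4\le\delta\le h/2)\ge c.\tag{2}$$

Scale the two fields so that their mean square increments satisfy $\gamma_\nu(r)\sim r^{2\nu}$ as $r\to0$, for $\nu\in\{1/4,3/4\}$. The ratio $\gamma_{3/4}(r)/(r\gamma_{1/4}(r))$ tends to one at zero and is bounded away from zero on $(0,\sqrt d]$. Hence
$$\gamma_{3/4}(r)\ge(1-o(1))\,h\,\gamma_{1/4}(r)\quad\text{uniformly for }r\in[h,\sqrt d].\tag{3}$$

For 1NN, a cross-validation estimator has the form $X=\sum_{i\ne j}c_{ij}(Y_i-Y_j)^2$ with $c_{ij}\ge0$. Suppose it is relatively consistent for both fields. By averaging, we can fix a realization of the weights for each $N$ so that this remains true.

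Gaussianity gives $\mathbb EX^2\le3(\mathbb EX)^2$. By the Paley–Zygmund inequality, $\mathbb EX/R_N$ is then bounded. So $X/R_N$ is bounded in $L^2$, and $\mathbb EX/R_N\to1$ for both fields. Since $R_N\sim\int\delta^{2\nu}dQ$, inequality (3) yields
$$\int(\delta/h)^{3/2}\,dQ\ge(1-o(1))\int(\delta/h)^{1/2}\,dQ .$$
As $\delta\le h$, this contradicts (2). ∎

### B.4 Hidden Perturbations and the Proof of Proposition 3

Fix a smooth radial function $\chi\ge0$ supported in $\{1\le|h|\le2\}$, scaled so that $\int_0^\infty\chi(h/v)\,dv=|h|$. Let $w:(0,\infty)\to[0,1]$ be measurable and vanish beyond some $v_0\le1$. Put
$$P_w(h)=\int_0^\infty\chi(h/v)\,w(v)\,dv,\qquad\Sigma_w(h)=e^{-|h|}-P_w(h).$$
Then $0\le P_w(h)\le|h|$. The value $P_w(h)$ depends only on $w$ restricted to $[|h|/2,|h|]$. If $w$ equals a constant $b$ there, then $P_w(h)=b|h|$.

Write $\hat\chi(z)$ for the Fourier transform of $\chi$ at radius $z$, which decays rapidly. Then
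$$\hat P_w(\omega)=|\omega|^{-d-1}\int_0^\infty z^d\hat\chi(z)\,w(z/|\omega|)\,dz,\qquad|\hat P_w|\le Cv_0^{d+1}\sup w.\tag{4}$$
The transform of $e^{-|h|}$ is $c_0(1+|\omega|^2)^{-(d+1)/2}$ with $c_0>0$. Whenever $\hat\Sigma_w\ge0$, the function $\Sigma_w$ is the covariance of a continuous stationary isotropic Gaussian field. With $\tau=0$ and $\delta(s)$ the distance to the nearest site, the 1NN risk for this field is
$$R_N=2\int\big[1-e^{-\delta(s)}+P_w(\delta(s))\big]\,Q(ds).\tag{5}$$

**Lemma 1 (Hidden Coins).** *Let $w$ depend measurably on $\theta\in\{0,1\}^{\mathbb N}$, and let $N_j\to\infty$. Suppose that, for all large $j$ and all $\theta$, flipping $\theta_j$ preserves the law of $(Y_i)_{i\le N_j}$ but changes $R_{N_j}$ by a factor of at least $1+c$. Then no estimator is relatively consistent for every $\theta$.*

*Proof.* An estimate can be within a factor $(1+c)^{1/3}$ of at most one of the two risks. If $\theta$ consists of independent fair coins, the estimator therefore misses this tolerance with probability at least $1/2$ at every large $j$. Consistency for every $\theta$ would send this probability to zero, by bounded convergence. ∎

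*Proof of Proposition 3.* Choose $N_j$ so that $h_j=\zeta_{N_j}$ satisfies $h_1\le1$ and $h_{j+1}\le h_j/5$. Let $w=b\sum_j\theta_j\mathbf 1_{[h_j/8,\,h_j/2)}$. For small $b>0$, (4) puts the spectral density in the required range.

The first $N_j$ sites are at least $h_j$ apart, so their covariance matrix does not involve $\theta_j$. By (2) and (5), switching $\theta_j$ from 0 to 1 raises the risk by at least $cbh_j$. The risk is at most $4h_j$, so Lemma 1 applies. ∎

### B.5 Proof of Theorem 2

Let $\mathsf W$ be the quadratic Wasserstein distance on $\mathcal C$. Convergence in $\mathsf W$ is equivalent to weak convergence together with convergence of the second moment of the norm (Villani, 2009, Theorem 6.9). For an $L$-Lipschitz functional $F$, Minkowski's inequality gives
$$\big|\mu(F^2)^{1/2}-\mu'(F^2)^{1/2}\big|\le L\,\mathsf W(\mu,\mu').$$
Conditions (M1) and (M2) give, for $t\ge\rho_N(s)$ and $b\ge0$,
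$$|r_s(f,\tau)-r_s(f',\tau)|\le(B_0+1)\,\|(f-f')(s+t\,\cdot)\|,\qquad r_s(bf,b\tau)=b\,r_s(f,\tau).\tag{6}$$

#### Preliminary Lemmas

**Lemma 2 (Uniformity).** *(a) The map $x\mapsto\mu_x$ is $\mathsf W$-continuous. Moreover,*
$$\varpi(\delta):=\sup\{\mathsf W(\mathrm{law}\,Z_{x',r},\mu_x):x,x'\in D,\ |x-x'|\le\delta,\ r\le\delta\}$$
*tends to zero as $\delta\to0$.*

*(b) For all $L,b>0$ there is $c>0$ with the following property. If $F$ is $L$-Lipschitz on $\mathcal C$ and $|F(\varphi)|\ge b$ at some 1-Lipschitz function $\varphi$, then $\mu_x(F^2)\ge c$ for all $x$.*

*Proof.* By (F1), the convergence in (F2) holds in $\mathsf W$. Given $x_n\to x$, choose $r_n\to0$ with $\mathsf W(\mathrm{law}\,Z_{x_n,r_n},\mu_{x_n})\to0$. This proves continuity. The claim about $\varpi$ follows by taking convergent subsequences in $D$.

The 1-Lipschitz functions form a compact subset of $\mathcal C$. Compactness, continuity of $\mu_x$, the portmanteau theorem and full support give
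$$\inf_{x,\varphi}\mu_x\{g:\|g-\varphi\|<b/(2L)\}>0 .$$
On this ball $|F|\ge b/2$, which proves (b). ∎

**Lemma 3 (Law of Large Numbers).** *(a) As $\max(r,r')\to0$ and $|x-x'|/\max(r,r')\to\infty$, we have $\mathrm{Cov}(\phi(Z_{x,r}),\phi'(Z_{x',r'}))\to0$. The convergence is uniform in $x,x'$ and over functionals $\phi,\phi'$ with a given bound and Lipschitz constant.*

*(b) Let $r_N\to0$. Let $\pi_N$ be probability measures on $D$ with $\pi_N\otimes\pi_N\{|x-x'|\le Lr_N\}\to0$ for every $L$. Let $F_x$ be a measurable family of functionals, possibly depending on $N$, whose Lipschitz constants and values at zero are uniformly bounded. Then*
$$\mathbb E\Big|\int\big[F_x(Z_{x,r_N})^2-\mu_x(F_x^2)\big]\,\pi_N(dx)\Big|\to0 .$$

*Proof.* Along any subsequence on which the centers converge, the joint law and the product of its marginals have the same weak limit. Their bounded-Lipschitz distance therefore tends to zero, which gives (a).

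For (b), replace $F_x^2$ by $\min(F_x^2,\ell)$. By (F1), this costs $O(\ell^{-2})$ in $L^1$. By (a), the variance of the truncated average tends to zero. Let $\ell\to\infty$, and use Lemma 2(a) to identify the mean. ∎

**Lemma 4 (Accuracy of the Pilot).** *(a) With probability tending to one, $\hat\tau=\beta\tau$, where $\beta\to1$ in probability.*

*(b) Let $g_x(u)=\tilde Z(U_x+Tu)/a(T)$. There are random variables $\Delta_x$ with $\sup_x\mathbb E\Delta_x^4\to0$ such that, simultaneously for all functionals $F$ on bounded functions that are $L$-Lipschitz for $\|\cdot\|$,*
$$\big|(\mathbb E_VF(g_x)^2)^{1/2}-\mu_x(F^2)^{1/2}\big|\le L\Delta_x .$$

*Proof.* (a) The residual vector is the sum of a field part and a noise part. By (F1), the field part has expected mean square $O(a(\sqrt d/m)^2)=O(\zeta_N^{H/2})$. The root mean square of the noise part tends to $\tau$ in probability. If $\tau>0$, the claim follows. If $\tau=0$, thresholding gives $\hat\tau=0$ with probability tending to one, and we take $\beta=1$.

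(b) Let $\hat\mu_x$ be the law of $Z_{U_x,T}$ over $V$, with $Z$ held fixed. The stated inequality holds with
$$\Delta_x=\mathsf W(\hat\mu_x,\mu_x)+a(T)^{-1}\Big(\mathbb E_V\sup_{B(U_x,T)}|\tilde Z-Z|^2\Big)^{1/2}.$$
By compactness of $D$, it suffices to consider sequences $x_N\to x$. We show that $\Delta_{x_N}$ tends to zero in probability and is bounded in $L^6$.

Consider the first term. The point $U_{x_N}$ is uniform on a cube of side $\eta$, and $T/\eta\to0$. So Lemma 3(b) applies to its law. Every bounded Lipschitz functional is, up to an additive constant, the square of a Lipschitz functional. Thus $\hat\mu_{x_N}(\phi)\to\mu_x(\phi)$ in probability for each bounded Lipschitz $\phi$, and also for $\phi=\|\cdot\|^2$.

Since $\mathcal C$ is separable, countably many such $\phi$ determine convergence in $\mathsf W$. Passing to almost surely convergent subsequences shows that the first term tends to zero in probability. Its sixth moment is bounded by (F1) and Jensen's inequality.

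For the second term, rescale each block to the unit cube. The normalized Gram matrix of a fixed polynomial basis is a Riemann sum that converges to a nonsingular matrix. The least squares weights are therefore $O(m^{-d})$, uniformly over blocks.

The noise part of $\tilde Z$ on a block is a polynomial with Gaussian coefficients of variance $O(m^{-d})$. Its supremum over all $m^d$ blocks has $L^6$ norm $O(m^{-d/3})=O(\zeta_N^{1/6})$. This is $o(a(T))$, because eventually $a(T)\ge T^{k+1}=\zeta_N^{1/8}$.

For the field part, let $\Omega_\delta(g)$ be the supremum, over subsets of $\mathbb B$ of diameter at most $\delta$, of the uniform distance from $g$ to $\mathcal P_k$ on that subset. The functional $\Omega_\delta$ is 1-Lipschitz, is at most $\|g\|$, and tends to zero with $\delta$ for each $g\in\mathcal C$. The fit reproduces polynomials, and its weights have bounded absolute sum. So on $B(U_{x_N},T)$ the field part of the error is at most
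$$C\,a(2T)\,\Omega_\delta(Z_{U_{x_N},2T}),\qquad\delta=\sqrt d/(mT)\to0 .$$
After division by $a(T)$, this is bounded in $L^6$. It tends to zero in $L^2$, by Lemma 2(a) and dominated convergence under $\mu_x$. ∎

#### Main Proof

Write $n=n_N^*$. All scales $t$ below lie between $t_N^*$ and $\sup_st(s)$, which tends to zero.

Let $\bar G_{x,t}(g)$ be the contrast $G_{x,t}$ applied to the values $g((S_i-x)/t)$. It is a $\sqrt p$-Lipschitz linear functional for $\|\cdot\|$. Choose a group $j$ with $|c_j|\ge p^{-1/2}$, and let $\varphi(u)$ be the positive part of $1/\Gamma$ minus the distance from $u$ to that rescaled group. Then $|\bar G_{x,t}(\varphi)|\ge1/(\Gamma\sqrt p)$. By Lemma 2,
$$M_t:=\int\mu_x(\bar G_{x,t}^2)\,\pi_t(dx)\in[c,C].$$

**The Numerator.** Put $X_t=\int G_{x,t}(Y)^2\,\pi_t(dx)$ and $v_t=a(t)^2+\tau^2/n$. We have
$$G_{x,t}(Y)=a(t)\,\bar G_{x,t}(Z_{x,t})+\tau n^{-1/2}\xi_x .$$
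The $\xi_x$ are standard normal and independent of $Z$. Also $\xi_x$ and $\xi_{x'}$ are independent when $|x-x'|>2t$.

Since $\pi_t\le\lambda/\alpha$ and $\lambda$ is atomless, $\pi_t\otimes\pi_t\{|x-x'|\le Lt\}\to0$ uniformly in $t$, for each $L$. Expand the square in $X_t$. Lemma 3(b) handles the field term. The cross term and the centered noise term have second moments at most $Cv_t^2\,\pi_t\otimes\pi_t\{|x-x'|\le2t\}$. Hence, uniformly in $t$,
$$\mathbb E\big|X_t-a(t)^2M_t-\tau^2/n\big|=o(v_t),\qquad\mathbb EX_t^2\le Cv_t^2.\tag{7}$$

**The Denominator.** Write the denominator of $\hat\kappa_t^2$ as $a(T)^2\hat M_t$. By Lemma 4(b) and Minkowski's inequality,
$$\sup_t\big|\hat M_t^{1/2}-M_t^{1/2}\big|\le\Big(\frac p\alpha\int\Delta_x^2\,\lambda(dx)\Big)^{1/2}=o_P(1).$$

Let $b_t=a(T)\hat\kappa_t/\beta$, so that $b_t^2=(X_t-\beta^2\tau^2/n)_+/(\beta^2\hat M_t)$. With probability tending to one, simultaneously for all $t$, we have $b_t^2\le CX_t$ and
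$$(b_t-a(t))^2\le|b_t^2-a(t)^2|\le C\big|X_t-a(t)^2M_t-\tau^2/n\big|+o_P(1)\,v_t .$$
The $o_P(1)$ factor does not depend on $t$. Since $\int v_{t(s)}\,dQ=W_N$, we can combine (7) with Markov's inequality, Cauchy–Schwarz and Lemma 4(b) to get
$$\int\big(b_{t(s)}-a(t(s))\big)^2\,dQ=o_P(W_N),\qquad\int b_{t(s)}^2\,\Delta_s^2\,dQ=o_P(W_N).\tag{8}$$

**Rerunning the Method.** Fix $s$, and write $t=t(s)$. Put $F_b(g)=r_s\big(b\,g((\cdot-s)/t),\tau\big)$. By (6), $F_b$ is $(B_0+1)b$-Lipschitz, and
$$|F_b(g)-F_{b'}(g)|\le(B_0+1)\,|b-b'|\,\|g\| .$$
The integrand of $\hat R_N$ is $\beta^2\,\mathbb E_VF_{b_t}(g_s)^2$, and the integrand of $R_N$ is $\mathbb EF_{a(t)}(Z_{s,t})^2$. Passing through $\mu_s$ with Lemmas 4(b) and 2(a), we obtain
$$\Big|\big(\mathbb E_VF_{b_t}(g_s)^2\big)^{1/2}-\big(\mathbb EF_{a(t)}(Z_{s,t})^2\big)^{1/2}\Big|\le C\big[b_t\Delta_s+|b_t-a(t)|+a(t)\varpi(t)\big].$$
Take $L^2(Q)$ norms and use (8). This gives $|\hat R_N^{1/2}/\beta-R_N^{1/2}|=o_P(W_N^{1/2})$. Since $\beta\to1$ in probability, the theorem follows. ∎

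### B.6 Proof of Theorem 3(a)

Let $n_N(s)$ be the number of sites in $B(s,\rho_N(s))$. Conditions (M1) and (M2) force $n_N(s)\ge1$.

**Lemma 5 (Lower Bound on the Risk).** *Under Assumptions 1 and 2, for large $N$,*
$$R_N\ge c\int\big[a(\rho_N(s))^2+\tau^2/n_N(s)\big]\,Q(ds).$$
*The test measure may depend on $N$.*

*Proof.* Let $\bar\varepsilon$ be the mean of the noise variables within reach of $s$. By (M1),
$$A_N(s;Y)=\tau\bar\varepsilon+A_N(s;Y-\tau\bar\varepsilon\mathbf 1).$$
By (M2), the last term depends only on $Z$ and the centered noise variables within reach. These are jointly independent of $\bar\varepsilon$. So the mean squared error at $s$ is at least $\tau^2/n_N(s)$.

Next let $s$ be sharp, with $\rho=\rho_N(s)>0$. The functional
$$F(g)=r_s\big(a(\rho)\,g((\cdot-s)/\rho),\tau\big)/a(\rho)$$
is $(B_0+1)$-Lipschitz. Take $f$ from (M3) at noise level $\tau\rho/a(\rho)$, and let $\varphi(u)=f(s+\rho u)/\rho$. By (6), $F(\varphi)\ge1/B_0$. Lemma 2 then shows that the mean squared error at $s$ is at least $c\,a(\rho)^2$.

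Finally, integrate the inequality in (M3) against $d(a(t)^2)$. This gives
$$\int a(\rho_N)^2\,dQ\le B_0\int_{D_N^\sharp}a(2\rho_N)^2\,dQ\le C\int_{D_N^\sharp}a(\rho_N)^2\,dQ\le CR_N.\qquad∎$$

**Lemma 6 (Sites Inherit the Distances of $Q$).** *Let $Q$ be non-lacunary, with atomless part $\lambda$. There are $\alpha\in(0,1/4)$, $\Gamma$ and $t_{\max}$, depending only on $Q$ and $p$, with the following property. Suppose $Q(E)\ge1-2\alpha$ and every point of $E$ has at least $n$ sites within distance $u$. Then $u>0$, and for every $t\in[\Gamma u,t_{\max}]$ the points rich at scale $t$ have $\lambda$-measure at least $\alpha$.*

*Proof.* Since $Q$ is not lacunary, there are $\epsilon\in(0,1)$, $C_0>1$ and $t_0>0$ such that, for each $t\le t_0$, every Borel set of mass at least $1-\epsilon$ contains a pair at a distance in $[t,C_0t]$. Put $\alpha=\epsilon/8$. No finite set has mass at least $1-\epsilon$, so $u>0$.

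We first isolate the atoms. Delete all but finitely many of them, and delete punctured balls of some radius $r_0$ around those that remain. This can be done, independently of $E$, at a cost of less than $\alpha$ in mass. Choose a compact subset $E'$ of what remains of $E$, with $Q(E')\ge1-\epsilon/2$.

Let $t_{\max}=\min(t_0,r_0)$, $J=\lceil4p/\epsilon\rceil$ and $\Gamma=4(3C_0)^J$. For $1\le j\le J$, put $t_j=t(3C_0)^{-j}/2$. Let $E_j$ be the compact set of points of $E'$ that have a partner in $E'$ at a distance in $[t_j,C_0t_j]$.

The set $E'\setminus E_j$ contains no such pair, so its mass is less than $1-\epsilon$. Thus $Q(E_j)>\epsilon/2$. Since $C_0t_j<r_0$, the set $E_j$ contains no atom, and $\lambda(E_j)>\epsilon/2$.

Let $E^*$ be the set of points that lie in at least $p$ of the $E_j$. Then
$$J\epsilon/2<\sum_j\lambda(E_j)\le p+J\lambda(E^*),$$
so $\lambda(E^*)\ge\epsilon/4\ge\alpha$.

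A point $x\in E^*$ has $p$ partners at distinct scales, all within $t/6$ of $x$. Partners at scales $j<j'$ are at least $t_j-C_0t_{j+1}\ge2t_J$ apart. Take $n$ sites within $u$ of each partner. Since $u\le t/\Gamma=t_J/2$, these groups lie in $B(x,t)$ and are at least $t_J\ge t/\Gamma$ apart. So $x$ is rich. ∎

*Proof of Theorem 3(a).* With the constants of Lemma 6, put
$$u_N=\min\{u:Q(\rho_N\le u)\ge1-\alpha\},\qquad n_N^*=\max\{n:Q(n_N\ge n)\ge1-\alpha\},$$
and let $t_N^*=\Gamma u_N$. Lemma 6, applied to $E=\{\rho_N\le u_N,\ n_N\ge n_N^*\}$, shows that this is a calibration.

By construction, $Q(\rho_N\ge u_N)\ge\alpha$ and $Q(n_N\le n_N^*)\ge\alpha$. Regular variation gives $a(t(s))^2\le C[a(\rho_N(s))^2+a(u_N)^2]$. Therefore
$$0<W_N\le\frac C\alpha\int\big[a(\rho_N)^2+\tau^2/n_N\big]\,dQ\le CR_N,$$
by Lemma 5. Theorem 2 completes the proof. ∎

### B.7 Proof of Theorem 3(b)

We construct scales $u_j$ such that, at the $j$th stage, the risk comes from distances of order $u_j$, while all distances between sites are much larger. Fix an increasing sequence $L_j\to\infty$ with $L_1$ large, and put $\Lambda_j=e^{2L_j}$. Fix also a small $v_0$.

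**The Sites.** We build nested finite sets $F_j\subset D$ that contain no atoms of $Q$, starting from $F_0=\emptyset$. At stage $j$, write $\Lambda=\Lambda_j$. Apply lacunarity with $\epsilon=\Lambda^{-2}$ and $C=100\Lambda^2$ to obtain $t$ and $E$. Put $u=u_j=\Lambda t$. We take $t$ so small that:

- $\Lambda u<1/j$, and the points of $F_{j-1}$ are more than $\Lambda u$ apart;
- the $10\Lambda u$-neighborhood of $F_{j-1}$ has mass at most $\Lambda^{-2}$;
- the interval $I_j=[ue^{-L_j},ue^{L_j}]$ lies below $v_0$ and below all earlier intervals $I_i$.

Delete that neighborhood from $E$, leaving mass at least $1-2\Lambda^{-2}$. On $E$, the relation $|x-x'|<t$ is an equivalence relation, and its classes are more than $100\Lambda u$ apart. For each class, place one site at a distance between $2u$ and $3u$ from one of its points, avoiding atoms.

These sites and $F_{j-1}$ are $\Lambda u$-separated. Extend them to a maximal $\Lambda u$-separated set $F_j$ of non-atoms. Since non-atoms are dense in $D$, the fill distance of $F_j$ is at most $\Lambda u$. Each $s\in E$ is at a distance in $[u,4u]$ from the site of its class, and farther from all other sites.

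List the sites stage by stage, and let $N_j=|F_j|$. This is an infill sequence.

**The Fields.** Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$. In the construction of Section B.4, take
$$w(v)=\sum_j\theta_j\,\psi\big(\log(v/u_j)/L_j\big).$$
As a function of $\log v$, this is Lipschitz with constant $C/L_1$. Its local Lipschitz constant tends to zero as $v\to0$.

With $w\equiv1$, the first formula in (4) gives the Fourier transform of $|h|$ away from the origin. That transform is $-c_1|\omega|^{-d-1}$ with $c_1>0$. Replacing $w(z/|\omega|)$ by $w(1/|\omega|)$ in (4) therefore gives
$$-\hat P_w(\omega)=|\omega|^{-d-1}\big[c_1w(1/|\omega|)+e(\omega)\big].$$
Here $|e|\le C/L_1$, and $e(\omega)\to0$ as $|\omega|\to\infty$ by dominated convergence.

Use this formula for $|\omega|\ge1$, and the second bound in (4) for $|\omega|<1$. For $L_1$ large and $v_0$ small, we get $\hat\Sigma_w>0$ for every $\theta$. Moreover,
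$$\hat\Sigma_w(\omega)\sim\big[c_0+c_1w(1/|\omega|)\big]\,|\omega|^{-d-1}.$$
The function $a(r)=\{r[c_0+c_1w(r)]\}^{1/2}$ is increasing when $L_1$ is large, and it is regularly varying with index $1/2$. By Proposition 1, every field in this family satisfies Assumption 1.

**Indistinguishability.** Distinct sites in $F_j$ are at least $\Lambda_ju_j>2\max I_j$ apart. So the law of the first $N_j$ responses does not involve $\theta_j$.

On the other hand, $w=\theta_j$ on $[u_j/2,4u_j]$. Let $b_j=2\int_E\delta\,dQ$, which is at least $u_j$. In (5), the set $E$ contributes $(1+\theta_j+O(u_j))\,b_j$. Its complement contributes $O(\Lambda_ju_j\cdot\Lambda_j^{-2})=o(b_j)$. Hence, uniformly in $\theta$,
$$R_{N_j}=(1+\theta_j+o(1))\,b_j .$$
Lemma 1 applies. ∎

### B.8 Proofs of the Corollaries

*Corollary 1.* In both cases, we apply Lemma 6 to Lebesgue measure on $D$.

(a) Let the grid have spacing $h$. Define $u_N$ and $n_N^*$ as in Section B.6, using $Q_N$. More than $N$ grid points have a site within $u_N$. Two of them must share a site, so $h\le2u_N$. Let $E$ be the union of the cubes whose centers satisfy $\rho_N\le u_N$ and $n_N\ge n_N^*$. Lemma 6 applies to $E$ with $u=(1+\sqrt d)u_N$.

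(b) Separation gives $n_N(s)\le C(\rho_N(s)/\zeta_N)^d$. For $2\zeta_N\le u\le1$, a covering argument shows that every point of $D$ has at least $c(u/\zeta_N)^d$ sites within distance $u$. So Lemma 6 applies with $E=D$, $n_N^*=n_N(s)$ and $u=C'\rho_N(s)$, for a large constant $C'$.

In each case, set $t_N^*=\Gamma u$. Lemma 5 gives $W_N=O(R_N)$ as before, and Theorem 2 applies. ∎

*Corollary 2.* Write $\rho=\rho_N(s)$, and let $\xi_s=(A_N(s;Y)-Z(s))/v(s)^{1/2}$ wherever $v(s)>0$. By (M1) and (M2),
$$|A_N(s;Y)-Z(s)-\tau A_N(s;\varepsilon)|\le(B_0+1)\,a(\rho)\,\|Z_{s,\rho}\|,$$
where the right side is read as zero if $\rho=0$. The term $\tau A_N(s;\varepsilon)$ is zero or centered Gaussian, and the display shows that its variance is $O(v(s))$. So the $\xi_s$ have uniformly bounded sixth moments.

Averaging $\min(\xi_s^2,\ell)$ over the noise gives a functional of $Z_{s,\rho}$ whose bound and Lipschitz constant depend only on $\ell$ and $B_0$. This functional is constant if $\rho=0$. Points farther apart than twice their larger reach use independent noise variables. Lemma 3(a) and the hypothesis on $\nu_N$ therefore show that the variance of $\int\min(\xi_s^2,\ell)\,d\nu_N$ tends to zero.

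Letting $\ell\to\infty$ gives $\mathbb E|\mathrm{ISE}_N-R_N|=o(\int v\,dQ)$. By Lemma 5, this is $o(R_N)$. Combine this with Theorem 3(a). ∎

*Corollary 3.* By Theorem 3(a), $\epsilon_N=\max_j|\hat R_N^{(j)}/R_N^{(j)}-1|$ tends to zero in probability. When $\epsilon_N<1$, the ratio in the statement lies between $1$ and $(1+\epsilon_N)/(1-\epsilon_N)$. ∎
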